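\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{fullpage}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calW}{\mathcal{W}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\tS}{\widetilde{S}}
\newcommand{\hq}{\widehat{q}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\wcd}{\operatorname{wCD}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{innerrestated}{Theorem}
\newenvironment{restated}[1]
 {\renewcommand\theinnerrestated{#1}\innerrestated}{\endinnerrestated}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Kandinsky Coverage without Chaining:\\ A Proof by Convexity and Orthogonality}
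\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Conformal prediction turns a score function and a calibration sample into prediction sets with guaranteed coverage. Bairaktari, Wu and Wu showed that one quantile regression over $d$ weight functions gives training-conditional weighted coverage with error $\mathcal O(\sqrt{(d+\ln(1/\delta))/n})$. Their analysis rests on the logarithm-free uniform convergence bound for VC classes, which comes from chaining. We give a short, self-contained proof of their theorem that uses no uniform convergence. By convexity, quantile regressions on two different samples cannot disagree, barring ties, about every point that lies in just one of the samples. This makes certain vectors indexed by the samples orthogonal, and Bessel's inequality then controls the coverage error. The proof keeps the original assumptions and the exact confidence term, and it makes the unspecified constant explicit. The same observation gives a better bound when $\ln n\ll d\ll n$.
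\end{abstract}

\section{Introduction}

Conformal prediction uses a calibration sample $\{(X_i,Y_i)\}_{i\in[n]}$ to build a set $\calC(X)$ that contains the label $Y$ of a new point with probability close to $1-\alpha$. The guarantee is \emph{training-conditional} if it holds for most calibration samples, rather than only on average over them \citep{V12}. One would also like it to hold within each of several overlapping groups.

Kandinsky conformal prediction \citep{BWW25} meets both requirements. The groups are described by a basis $\Phi:\calX\times\calY\to[-1,1]^d$, and the score threshold is fitted by linear quantile regression on $\Phi$. The main theorem of \citet[Theorem~3.1]{BWW25} says that, with probability at least $1-\delta$, the coverage error weighted by any function $\Phi(\cdot)^T\beta$ is at most
\begin{equation}\label{eq:original}
\|\beta\|_1\left(C\sqrt{\frac dn}+\frac dn+\max\{\alpha,1-\alpha\}\sqrt{\frac{2\ln(4d/\delta)}{n}}\right),
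\end{equation}
where $C$ is an absolute constant.

The optimality conditions of the regression show that the weighted coverage is nearly correct on the calibration sample. The difficulty is to pass from the sample to the population. The existing proof does this for all thresholds at once, using the VC dimension of halfspaces, covering numbers, Dudley's entropy integral, contraction, symmetrization and McDiarmid's inequality.

In this paper, we show that none of these tools is needed. We use the fact that the threshold minimizes a convex loss, and we compare it with the thresholds fitted on other samples. Our contributions are the following.
\begin{enumerate}
\item We prove \eqref{eq:original} under the original assumptions, with $C=22$ and without the term $d/n$ (Theorem~\ref{thm:main}). The whole proof is in Appendix~\ref{app:proofs}. It quotes no result from empirical process theory, and its only tail inequality is Markov's.
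\item We show that $\sqrt{d/n}$ can be replaced by $d/n+\sqrt{\ln n/n}$, up to a constant factor (Theorem~\ref{thm:large}). This result is not needed for the first one.
\end{enumerate}

\subsection{Related Work}

Quantile regression is due to \citet{KB78}. It was applied to group-conditional conformal prediction by \citet{JNRR23} and \citet{GCC23}. Our treatment of the calibration sample itself (Lemma~\ref{lem:sample}) is the standard one from \citet{GCC23} and \citet{BWW25}, and the final union bound over the basis is also from \citet{BWW25}. \citet{D25} obtains closely related training-conditional bounds by VC arguments, and the recent analyses of \citet{WPLZ26} and \citet{GT26} use VC covering numbers. Lower bounds appear in \citet{ACDK24}.

For a scalar threshold, uniform convergence can be avoided by comparing the fitted threshold with a fixed population quantile \citep{V12,D25,P26}. That argument uses the order of the real line. We know of no earlier proof of \eqref{eq:original} for general $d$ that avoids uniform convergence.

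The closest precursor of our key step (Lemma~\ref{lem:agree}) is Proposition~3.1 of \citet{GCC25}, which relates the leave-one-out coverage of a point to the sign of its dual variable. Our lemma compares samples that differ in any number of points. Its form is modeled on the characterization of unique sink orientations by \citet{SW01}. Such orientations are known to arise from convex programs \citep{GS06}.

Finally, we borrow three classical devices. Representing incompatible objects by orthogonal tensor products and applying Bessel's inequality is the method of \citet{L79}. Representing them by disjoint events, as we do for Theorem~\ref{thm:large}, is the idea behind the set-pair inequality of \citet{T87}. Embedding the sample in a larger exchangeable one goes back at least to \citet{VC71}.

\section{Preliminaries}\label{sec:prelim}

A data point is $Z=(X,Y,\varepsilon)$, where $(X,Y)\sim\calD$ and $\varepsilon\sim\calD_{\mathrm{rn}}$ is independent noise. We write $P$ for its law and $\tS(Z)$ for its score. We put $Pf=\int f\,dP$, so $Pf$ is random if $f$ depends on the calibration sample. Functions of $(X,Y)$ are also regarded as functions of $Z$. The weight class is
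\[
\calW=\{w_\beta=\Phi(\cdot)^T\beta:\beta\in\RR^d\},
\]
and throughout $m=\max\{\alpha,1-\alpha\}$.

\begin{definition}[Pinball Loss and Fits]
Let $\ell_\alpha(\theta,s)=\max\{\alpha(\theta-s),(1-\alpha)(s-\theta)\}$. For a finite index set $A$, a \emph{fit} on $A$ is a minimizer over $q\in\calW$ of the convex function
\[
L_A(q)=\sum_{i\in A}\ell_\alpha\big(q(Z_i),\tS(Z_i)\big).
\]
A point $z$ is \emph{covered} by $q$ if $\tS(z)\le q(z)$, and it is \emph{tied} for $q$ if $\tS(z)=q(z)$.
\end{definition}

Kandinsky conformal prediction computes a fit $\hq$ on $[n]$ and outputs
\[
\calC(x;\varepsilon)=\{y:\tS(x,y,\varepsilon)\le\hq(x,y)\}.
\]
The fit need not be unique, and any measurable rule for selecting it is allowed. If the rule is randomized, we condition on its seed. The \emph{weighted coverage deviation} is
\[
\wcd(\calC,\alpha,w)=P\big[w\cdot\big(\ind\{\tS\le\hq\}-(1-\alpha)\big)\big].
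\]

\section{Coverage by Orthogonality}\label{sec:main}

This section states the main result and outlines the argument. The complete proof is in Appendix~\ref{app:proofs}.

\begin{theorem}\label{thm:main}
Let $\alpha,\delta\in(0,1)$, and let $\|\Phi(x,y)\|_\infty\le1$ for all $x,y$. Suppose that $Z_1,\dots,Z_n$ are i.i.d.\ from $P$ and that the law of $\tS(Z)$ given $\Phi(Z)$ is continuous, that is, has no atoms. With probability at least $1-\delta$, for all $\beta\in\RR^d$,
\[
|\wcd(\calC,\alpha,w_\beta)|\le m\|\beta\|_1\left(22\sqrt{\frac dn}+\sqrt{\frac{2\ln(4d/\delta)}{n}}\right).
\]
\end{theorem}

Since $m\le1$, this implies \eqref{eq:original} with $C=22$.

To prove it, we draw a large pool of points and compute a fit on every $n$-element subset. Any two subsets have a point, belonging to only one of them, that is either tied or treated alike by both fits. We attach a tensor product to each subset so that this one point makes the two products orthogonal. Bessel's inequality and exchangeability then show that every coefficient of a certain power series $Q$ has a small second moment. On the other hand, $Q(1)^2$ is essentially the exponential statistic of a Chernoff bound. A large coverage error makes $Q(1)$ large, and this forces a large coefficient.

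\subsection{Applications}

The consequences drawn by \citet{BWW25} inherit the explicit constant. We mention two.

\paragraph{Group-Conditional Coverage}
Let $\Phi$ consist of the indicators of $d$ possibly overlapping groups in $\calX\times\calY$, each of positive probability. With probability at least $1-\delta$, the coverage within every group $G$ differs from $1-\alpha$ by at most $m\big(22\sqrt d+\sqrt{2\ln(4d/\delta)}\big)/\big(\calD(G)\sqrt n\big)$.

\paragraph{Distribution Shifts}
Fix a test distribution whose density $w$ with respect to $\calD$ lies in $\calW$. Applying the single-weight bound \eqref{eq:single} to $w/\|w\|_\infty$ shows that, with probability at least $1-\delta$, the test coverage differs from $1-\alpha$ by at most $m\|w\|_\infty\big(22\sqrt d+\sqrt{2\ln(4/\delta)}\big)/\sqrt n$.

\section{A Sharper Bound for Large Bases}\label{sec:large}

The comparison of fits can also be used with disjoint events in place of orthogonal vectors. This loses a factor of order $\sqrt n$ in the failure probability, but it improves the dependence on $d$.

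\begin{theorem}\label{thm:large}
Under the assumptions of Theorem~\ref{thm:main}, with probability at least $1-\delta$, for all $\beta\in\RR^d$,
\[
|\wcd(\calC,\alpha,w_\beta)|\le m\|\beta\|_1\left(\frac{4d}{n}+\sqrt{\frac{2\ln(6d\sqrt n/\delta)}{n}}\right).
\]
\end{theorem}

The proof is in Appendix~\ref{app:large}. For fixed $\delta$ and $\ln n\ll d\ll n$, the expression in parentheses is $o(\sqrt{d/n})$. This is consistent with the lower bound of \citet{ACDK24}, which concerns binary weight functions and places no restriction on $\|\beta\|_1$.

\appendix

\section{Proofs and Remarks from Section~\ref{sec:main}}

\subsection{Proofs from Section~\ref{sec:main}}\label{app:proofs}

We first treat a single weight $w\in\calW$ with $|w|\le1$. For $q\in\calW$, let
\[
g_q=\frac wm\big(\ind\{\tS\le q\}-(1-\alpha)\big)\in[-1,1].
\]
Put $g=g_{\hq}$ and $\Delta=Pg=\wcd(\calC,\alpha,w)/m$. Let $T\subseteq[n]$ index the calibration points that are tied for $\hq$. We extend the calibration sample to an infinite i.i.d.\ sequence $Z_1,Z_2,\dots$

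\begin{lemma}\label{lem:sample}
Almost surely, $\big|\sum_{i\in[n]\setminus T}g(Z_i)\big|\le|T|\le d$.
\end{lemma}

\begin{proof}
The function $\lambda\mapsto L_{[n]}(\hq+\lambda w)$ is minimized at $0$. Its untied terms have total derivative $m\sum_{i\in[n]\setminus T}g(Z_i)$ there, and each tied term is $m$-Lipschitz. This gives the first inequality.

Given $\Phi(Z_1),\dots,\Phi(Z_n)$, the scores are independent and atomless. Any $d+1$ of these vectors satisfy a nontrivial relation $\sum_ia_i\Phi(Z_i)=0$. If the corresponding points are all tied, then $\sum_ia_i\tS(Z_i)=0$, which has conditional probability zero.
\end{proof}

The next lemma is deterministic. It takes the place of the VC bound.

\begin{lemma}\label{lem:agree}
Let $q_A,q_B$ be fits on distinct $n$-element sets $A,B$. After possibly exchanging $A$ and $B$, there is $i\in A\setminus B$ such that $Z_i$ is tied for $q_A$, or $q_A$ and $q_B$ agree on whether $Z_i$ is covered.
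\end{lemma}

\begin{proof}
Suppose not. For each $i$ in the nonempty set $A\setminus B$, the score $\tS(Z_i)$ lies between $q_A(Z_i)$ and $q_B(Z_i)$ and differs from $q_A(Z_i)$. A small step from $q_A$ towards $q_B$ therefore strictly decreases $L_{A\setminus B}$. Since $q_A$ minimizes $L_A$, the step strictly increases $L_{A\cap B}$. By convexity, $L_{A\cap B}(q_B)>L_{A\cap B}(q_A)$. Exchanging $A$ and $B$ gives the opposite inequality, a contradiction.
\end{proof}

Fix $t\in(0,1]$, and put $K=t\sqrt n$ and $h_q=1-e^{-tg_q/2}$. Since $|e^{-x}-1+x|\le x^2$ for $|x|\le1$,
\begin{equation}\label{eq:h}
|h_q-tg_q/2|\le t^2/4\qquad\text{and}\qquad|h_q|\le t.
\end{equation}
Write $h=h_{\hq}$. Let $h_i=0$ for $i\in T$, and $h_i=h(Z_i)$ for all other $i\ge1$. Define the entire function
\[
Q(u)=\exp\Big(nu\,Ph-\frac n2Ph^2\Big)\prod_{i=1}^n(u-h_i)=\sum_{k\ge0}c_ku^k.
\]
Its coefficients are real functions of the calibration sample.

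\begin{lemma}\label{lem:bessel}
For every $k\ge0$, $\EE c_k^2\le e^{2K\sqrt d}$.
\end{lemma}

\begin{proof}
Let $N>\max\{n,k\}$, $\eta=\sqrt{n/N}$ and $\gamma=(\sqrt d/K)^{1/2}$. For each $n$-element set $A\subseteq[N]$, let $q_A$ be the fit that the algorithm selects from $(Z_i)_{i\in A}$, listed by increasing index. Define $\psi_A=v_1^A\otimes\dots\otimes v_N^A\in(\RR^3)^{\otimes N}$ by
\[
v_i^A=\begin{cases}
\big(1,\ \eta h_{q_A}(Z_i),\ \gamma\eta h_{q_A}(Z_i)\big)&\text{if }i\notin A,\\
\big(-\eta h_{q_A}(Z_i),\ 1,\ 0\big)&\text{if $i\in A$ and $Z_i$ is not tied for $q_A$},\\
\big(0,\ 1,\ -1/\gamma\big)&\text{if $i\in A$ and $Z_i$ is tied for $q_A$}.
\end{cases}
\]
For $A\ne B$, take $i\in A\setminus B$ from Lemma~\ref{lem:agree}. Either $Z_i$ is tied for $q_A$, or $h_{q_A}(Z_i)=h_{q_B}(Z_i)$. In both cases $\langle v_i^A,v_i^B\rangle=0$, so $\langle\psi_A,\psi_B\rangle=\prod_j\langle v_j^A,v_j^B\rangle=0$.

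Let $\chi_k$ be the coefficient of $s^k$ in $(1,s,0)^{\otimes N}$. It is a sum of $\binom Nk$ distinct standard basis vectors, so Bessel's inequality gives
\[
\sum_A\frac{\langle\psi_A,\chi_k\rangle^2}{\|\psi_A\|^2}\le\binom Nk.
\]
The $\binom Nn$ summands have the same law, because the points are i.i.d.\ and $\chi_k$ is invariant under permutations of the tensor factors. Hence $\psi=\psi_{[n]}$ satisfies
\begin{equation}\label{eq:bessel}
\EE\,\frac{\big(\eta^{k-n}\langle\psi,\chi_k\rangle\big)^2}{\|\psi\|^2}
\le\frac{\binom Nk(n/N)^k}{\binom Nn(n/N)^n}
\xrightarrow[N\to\infty]{}\frac{n^k/k!}{n^n/n!}\le1.
\end{equation}

We now let $N\to\infty$ inside the expectation. Given the calibration sample, the $h_i$ with $i>n$ are i.i.d.\ and bounded. By the law of large numbers and $\ln(1+x)=x+\mathcal O(|x|^2)$, almost surely and uniformly over complex $|u|\le1$,
\[
\sum_k\eta^{k-n}\langle\psi,\chi_k\rangle u^k
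=\eta^{-n}\big\langle\psi,(1,\eta u,0)^{\otimes N}\big\rangle
=\prod_{i=1}^n(u-h_i)\prod_{i=n+1}^N\Big(1+\frac nNh_iu\Big)
\longrightarrow e^{nPh^2/2}\,Q(u).
\]
Thus $\eta^{k-n}\langle\psi,\chi_k\rangle\to e^{nPh^2/2}c_k$. In the same way, using $nPh^2\le K^2$,
\[
\|\psi\|^2\longrightarrow(1+\gamma^{-2})^{|T|}\,e^{(1+\gamma^2)nPh^2}
\le e^{d/\gamma^2+\gamma^2K^2}\,e^{nPh^2}=e^{2K\sqrt d}\,e^{nPh^2}.
\]
The ratio inside the expectation in \eqref{eq:bessel} therefore has a limit of at least $e^{-2K\sqrt d}c_k^2$. Fatou's lemma completes the proof.
\end{proof}

It remains to show that a large deviation produces a large coefficient. Bounding $e^{-tx}$ on $[-1,1]$ by its chord, we see that
\begin{equation}\label{eq:chord}
\Delta\ge t\quad\Longrightarrow\quad Pe^{-tg}\le\cosh t-\Delta\sinh t\le\cosh t-t\sinh t\le1-t^2/2.
\end{equation}
The last step holds because $\cosh t-t\sinh t$ has derivative $-t\cosh t\le-t$.

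\begin{lemma}\label{lem:tail}
For every $K\ge\sqrt d$, $\PP\big[K\le\sqrt n\,\Delta\le2K\big]\le\exp\big(-K^2/2+11K\sqrt d\big)$.
\end{lemma}

\begin{proof}
Since $\Delta\le1$, we may assume $t=K/\sqrt n\le1$. Then $d\le n$, so $td\le K\sqrt d\le K^2$. Suppose that $t\le\Delta\le2t$. The identity $2h-h^2=1-e^{-tg}$, together with \eqref{eq:chord} and Lemma~\ref{lem:sample}, gives
\begin{equation}\label{eq:Q1}
Q(1)=\exp\Big(\frac n2\big(1-Pe^{-tg}\big)-\frac t2\sum_{i\in[n]\setminus T}g(Z_i)\Big)
\ge e^{K^2/4-K\sqrt d/2}\ge e^{-K^2/4}.
\end{equation}

Next we show that only the coefficients with $k$ near $n$ matter. By \eqref{eq:h} and Lemma~\ref{lem:sample},
\[
n|Ph|\le\tfrac54K^2,\qquad\Big|\sum_{i\le n}h_i\Big|\le\tfrac34K^2,\qquad\sum_{i\le n}h_i^2\le K^2.
\]
Every complex $x$ satisfies $|1+x|^2=1+2\operatorname{Re}x+|x|^2\le\exp(2\operatorname{Re}x+|x|^2)$. Taking $x=-h_i/u$, we get, for $|u|\in\{1/2,2\}$,
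\[
|u^{-n}Q(u)|\le\exp\Big(2n|Ph|+2\Big|\sum_{i\le n}h_i\Big|+2\sum_{i\le n}h_i^2\Big)\le e^{6K^2}.
\]
Cauchy's estimate on these two circles yields $|c_k|\le e^{6K^2}2^{-|k-n|}$. Let $I=\{k\ge0:|k-n|\le13K^2\}$. Since $2^{13}>e^9$ and $K\ge1$,
\[
\sum_{k\notin I}|c_k|\le4e^{6K^2}2^{-13K^2}\le4e^{-3K^2}\le Q(1)/2.
\]

Hence $\sum_{k\in I}c_k\ge Q(1)/2$, and Cauchy--Schwarz gives $\sum_{k\in I}c_k^2\ge Q(1)^2/(4|I|)$. The set $I$ is deterministic. By \eqref{eq:Q1}, Markov's inequality and Lemma~\ref{lem:bessel},
\[
\PP[t\le\Delta\le2t]\le4|I|^2\exp\big(-K^2/2+3K\sqrt d\big).
\]
Finally, $4|I|^2\le4(27K^2)^2\le e^8K^4\le e^{8K}\le e^{8K\sqrt d}$.
\end{proof}

The theorem now follows from union bounds.

\begin{restated}{\ref*{thm:main}}[Restated]
Let $\alpha,\delta\in(0,1)$ and $\|\Phi(x,y)\|_\infty\le1$ for all $x,y$. If $Z_1,\dots,Z_n$ are i.i.d.\ from $P$ and the law of $\tS(Z)$ given $\Phi(Z)$ is continuous, then with probability at least $1-\delta$, for all $\beta\in\RR^d$,
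\[
|\wcd(\calC,\alpha,w_\beta)|\le m\|\beta\|_1\left(22\sqrt{\frac dn}+\sqrt{\frac{2\ln(4d/\delta)}{n}}\right).
\]
\end{restated}

\begin{proof}
Let $\rho\in(0,1)$, $r=\sqrt{2\ln(4/\rho)}$ and $K_j=2^j(22\sqrt d+r)$ for $j\ge0$. Then $K_j(K_j-22\sqrt d)\ge4^jr^2$, so Lemma~\ref{lem:tail} gives
\[
\PP\big[\sqrt n\,\Delta\ge K_0\big]\le\sum_{j\ge0}(\rho/4)^{4^j}\le\rho/2.
\]
The same holds for $-w$. Thus every fixed $w\in\calW$ with $|w|\le1$ satisfies, with probability at least $1-\rho$,
\begin{equation}\label{eq:single}
|\wcd(\calC,\alpha,w)|\le m\left(22\sqrt{\frac dn}+\sqrt{\frac{2\ln(4/\rho)}{n}}\right).
\end{equation}
Apply this with $\rho=\delta/d$ to each of the $d$ coordinates of $\Phi$. The claim follows because $\wcd(\calC,\alpha,w_\beta)$ is linear in $\beta$.
\end{proof}

\subsection{Comparison with Previous Proofs}

Between the counterpart of Lemma~\ref{lem:sample} and the final union bound, the proof of \citet{BWW25} uses the VC dimension of halfspaces and three quoted theorems.
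\begin{enumerate}
\item The $\mathcal O(\sqrt{d/n})$ Rademacher bound for VC classes \citep[Example~5.24]{W19}. This rests on a covering-number theorem and Dudley's chaining bound.
\item The contraction lemma \citep[Lemma~26.9]{SB14}.
\item The Rademacher generalization bound \citep[Theorem~26.5]{SB14}. This rests on symmetrization and McDiarmid's inequality.
\end{enumerate}
The first item carries the main difficulty. Replacing it by Sauer's lemma and a union bound costs a factor $\sqrt{\ln(en/d)}$, so that shortcut does not prove \eqref{eq:original}.

Lemmas~\ref{lem:agree}--\ref{lem:tail} replace all of this material. They use the inequalities of Bessel, Cauchy--Schwarz and Markov, Cauchy's coefficient estimate, Fatou's lemma and the law of large numbers. The dimension enters them only through the bound $|T|\le d$. The saving is possible because the theorem concerns only a minimizer of the pinball loss. Uniform convergence also controls every other threshold in $\calW$, about which our argument says nothing.

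\section{Proofs from Section~\ref{sec:large}}\label{app:large}

This section uses only Lemmas~\ref{lem:sample} and~\ref{lem:agree} and the chord bound \eqref{eq:chord}.

\begin{restated}{\ref*{thm:large}}[Restated]
Under the assumptions of Theorem~\ref{thm:main}, with probability at least $1-\delta$, for all $\beta\in\RR^d$,
\[
|\wcd(\calC,\alpha,w_\beta)|\le m\|\beta\|_1\left(\frac{4d}{n}+\sqrt{\frac{2\ln(6d\sqrt n/\delta)}{n}}\right).
\]
\end{restated}

\begin{proof}
Fix $w\in\calW$ with $|w|\le1$, and let $t\in(0,1]$ and $N\ge3n$. Keep the notation $g_q$, $\Delta$ and $q_A$ from Appendix~\ref{app:proofs}. For an $n$-element set $A\subseteq[N]$, define numbers in $[0,1]$ by
\[
p_i^A=\begin{cases}
(n/N)\,e^{-t}&\text{if $i\in A$ and $Z_i$ is tied for $q_A$},\\
(n/N)\,e^{-tg_{q_A}(Z_i)}&\text{otherwise}.
\end{cases}
\]
Let $U_1,\dots,U_N$ be i.i.d.\ uniform on $[0,1]$ and independent of the data. Let $E_A$ be the event that $\{i\in[N]:U_i\le p_i^A\}=A$.

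For $A\ne B$, the index $i\in A\setminus B$ from Lemma~\ref{lem:agree} satisfies $p_i^A\le p_i^B$. The event $E_A$ requires $U_i\le p_i^A$, while $E_B$ requires $U_i>p_i^B$. So the $\binom Nn$ events are disjoint, and they are equally likely. Conditioning on the calibration sample and using Lemma~\ref{lem:sample} and \eqref{eq:chord},
\begin{align*}
1\ge\binom Nn\PP\big[E_{[n]}\big]
&=\binom Nn\EE\left[\Big(1-\frac nNPe^{-tg}\Big)^{N-n}\prod_{i=1}^np_i^{[n]}\right]\\
&\ge\PP[\Delta\ge t]\,\binom Nn\Big(\frac nN\Big)^ne^{-2td}\Big(1-\frac nN\big(1-t^2/2\big)\Big)^{N-n}.
\end{align*}
Let $N\to\infty$ and use $n!\le e\sqrt n\,(n/e)^n$. This gives
\[
\PP[\Delta\ge t]\le e\sqrt n\,\exp\big(2td-nt^2/2\big),
\]
which also holds trivially for $t>1$. For $t=4d/n+\sqrt{2\ln(6d\sqrt n/\delta)/n}$, the right-hand side is at most $\delta/(2d)$. A union bound over the coordinates of $\Phi$ and their negatives, followed by linearity in $\beta$, completes the proof.
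\end{proof}

\end{document}
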